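# Stochastic fast gradient methods with a noise term adapted to the feasible set and the regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Devolder's Stochastic Fast Gradient Method minimizes $f+h$ over a convex set $Q$, using a biased stochastic oracle for $f$, with expected error $O(LR^2/k^2+\sigma R/\sqrt k+k\delta)$. We keep the first and last terms and replace the noise term by a modulus that measures the effect of the noise on *linear* objectives. We assume that $Q$ is compact (or that $R$ is known) and that the noise laws belong to a known family, and we count only oracle calls.

Up to absolute constants, the new term never exceeds $\sigma R/\sqrt k$, and it is optimal for each individual pair $(Q,h)$ in two cases: bounded variance in a Euclidean norm, and Gaussian-dominated noise in any norm. In dimension $n$, it can be smaller by a factor of order $\sqrt n$ than what any choice of norm and prox-function gives in the earlier bound. When only a bound on the covariance is known, a second method obtains the Gaussian width of $Q$ divided by $\sqrt k$, once $k\ge n^{2+1/r}$ for a fixed integer $r\ge1$. This is optimal for every $Q$ when $h=0$.

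**Keywords:** stochastic optimization, fast gradient method, inexact oracle, Gaussian width, complexity bounds.

## 1 Introduction

We study the minimization of $f+h$ over a convex set $Q$, where $h$ is a known convex function and $f$ is accessible only through noisy, possibly biased, gradients.

For unbiased noise of variance $\sigma^2$, Lan [17] obtained the rate $O(LR^2/k^2+\sigma R/\sqrt k)$. The main theorem of Devolder [7, Theorem 8] allows a bias $\delta$, a composite term and a general norm, and it does not require the number of iterations in advance. It is the case $p=2$ of the bound

$$O\left(\frac{LR^2}{k^p}+\frac{\sigma R}{\sqrt k}+k^{p-1}\delta\right),\qquad 1\le p\le2,\tag{1.1}$$

established later by Dvurechensky and Gasnikov [10], following [8].

The term $\sigma R/\sqrt k$ cannot be lowered for all sets, regularizers and noises at once [21]. However, a user faces one given pair $(Q,h)$, and often knows more about the noise than its size in one norm. Better terms are available for strongly or uniformly convex problems [2, 13, 16], and the best prox-function under a norm bound on the gradients is studied in [18, 23]. Recent works use the shape of the noise, in Euclidean geometry, to improve the dependence on the confidence level [6, 19] or on the Lipschitz constant [20]. To our knowledge, the correct noise term for a general pair $(Q,h)$ has not been determined.

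We prove the following results.

1. For any known family of noise laws, the middle term of (1.1) can be replaced by a modulus of the linear problems $\min_Q\{\langle g,x\rangle+h(x)\}$ (Theorem 1). Under the hypotheses of [7], the new term is at most a constant times $\sigma R/\sqrt k$.

2. Under the same hypotheses and with a Euclidean norm, the new term is at most a constant times
$$\sup_{x,y\in Q}\left\{\frac{\sigma}{\sqrt k}\|x-y\|-h(x)-h(y)+2h\left(\tfrac{x+y}2\right)\right\}.$$
For Gaussian-dominated noise and any norm, it is a localized Gaussian width. In both cases we prove a matching lower bound for every $(Q,h)$ (Theorems 2 and 3).

3. If only a bound $\Sigma$ on the covariance is known, the noise term is of order $w_\Sigma(Q)/\sqrt k$ for $k\ge n^{2+1/r}$, where $w_\Sigma$ is the Gaussian width and the constant depends on $r$ (Theorem 4). This is optimal when $h=0$.

4. In the Euclidean setup, with bounded variance, no bias and $f$ smooth on the whole space, the first method also adapts to the unknown vector $\nabla f(x^*)$ (Theorem 5).

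**Remark 1** Our results concern oracle complexity. The subproblems can be much more expensive than those of [7], and the numerical constant of the noise term is larger. Optimality is claimed only for the noise term. When $h=0$ and only a Euclidean variance bound is known, Theorem 3 shows that no worst-case gain over $\sigma\operatorname{diam}(Q)/\sqrt k$ is possible.

Several ingredients are borrowed. The estimate functions and the interpolation in $p$ come from [7, 8, 10]. Potentials built by dynamic programming [11, 22] or by Gaussian smoothing [1] are standard in online learning, and Lemma 3 is a stability argument in the sense of [4]. Chaining was used for prediction in [5], and robust estimation along the links of a generic chaining is due to Bartl and Mendelson [3]. Earlier local results exploiting active constraints include [9, 15].

Section 2 defines the problem and the modulus and gives examples. Section 3 builds the regularizers used by the method of Section 4. Section 5 contains the lower bounds, Section 6 treats noise with only two moments, and Section 7 gives the local rate.

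## 2 Composite convex problem with stochastic oracle

### 2.1 Problem class and noise families

Let $E$ be an $n$-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. We consider

$$\phi^*=\min_{x\in Q}\phi(x),\qquad\phi=f+h,$$

with a minimizer $x^*$. The set $Q$ is convex and compact, and $f,h$ are convex and finite on $Q$. The function $h$ is lower semicontinuous and is extended by $+\infty$ outside $Q$. The prox-function $d$ is differentiable and 1-strongly convex on $Q$, with $0=d(x_0)\le d\le R^2$ on $Q$.

**Remark 2** The coefficients in [7] use a number $R$ with $d(x^*)\le R^2$. Given this number, any closed convex feasible set can be intersected with $\{d\le R^2\}$, which leads to our setting.

As in [7], for each $x\in Q$ there are $f_{\delta,L}(x)\in\mathbb R$ and $g_{\delta,L}(x)\in E^*$ such that

$$0\le f(y)-f_{\delta,L}(x)-\langle g_{\delta,L}(x),y-x\rangle\le\frac L2\|y-x\|^2+\delta,\qquad\forall y\in Q,\tag{2.1}$$

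where $L>0$. A call at $x$ returns $g_{\delta,L}(x)+\xi$, where $\xi$ is freshly drawn from a law that may depend on $x$. All these laws belong to a known family $\mathcal P$ of centered laws with uniformly bounded first moments.

Write $Z\sim N(0,\Sigma)$. Three families are of particular interest.

- **Bounded variance**, $\mathcal V_\sigma$: $\mathbb E\|\xi\|_*^2\le\sigma^2$. This is the hypothesis of [7].
- **Gaussian domination**, $\mathcal G_\Sigma$: $\mathbb E\,U(\xi)\le\mathbb E\,U(Z)$ for every convex function $U$.
- **Bounded covariance**, $\mathcal C_\Sigma$: $\mathbb E\langle\xi,x\rangle^2\le\langle\Sigma x,x\rangle$ for all $x\in E$.

**Remark 3** By [14], there is an absolute constant $c$ such that every law satisfying $\mathbb Ee^{\langle\xi,x\rangle}\le e^{\langle\Sigma x,x\rangle/2}$ for all $x$ belongs to $\mathcal G_{c\Sigma}$. Sub-Gaussian noise is therefore covered. Our proofs do not use this fact.

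### 2.2 The noise modulus

Consider the convex Lipschitz function

$$F(g)=\max_{x\in Q}\{-\langle g,x\rangle-h(x)\}.$$

We call $\xi_1,\dots,\xi_m$ a $\mathcal P$-sequence if the law of each term, given the previous ones, belongs to $\mathcal P$. Denoting its average by $\bar\xi_m$, we define

$$\omega_m(g)=\sup_{\mathcal P\text{-sequences}}\mathbb EF(g+8\bar\xi_m)-F(g),\qquad\Omega_m=\sup_{g\in E^*}\omega_m(g).$$

The factor 8 is only for convenience. These quantities are nonnegative and do not involve $f$. Since $F(g+\zeta)\le F(g)+\max_Q\langle-\zeta,x\rangle$, we have

$$\Omega_m\le8\sup_{\mathcal P\text{-sequences}}\mathbb E\max_{x\in Q}\langle-\bar\xi_m,x\rangle<\infty.\tag{2.2}$$

We also use two explicit moduli:

$$\gamma_\Sigma(t)=\sup_g\{\mathbb EF(g+tZ)-F(g)\},\qquad\varrho(t)=\sup_{g,\ \|v\|_*\le t}\{F(g+v)+F(g-v)-2F(g)\}.$$

With $w_\Sigma(Q)=\mathbb E\max_Q\langle Z,x\rangle$, we have $\gamma_\Sigma(t)\le t\,w_\Sigma(Q)$, with equality when $h=0$. Writing $F(g\pm v)$ as maxima and optimizing first over $g$ and $v$ gives the classical duality formula

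$$\varrho(t)=\sup_{x,y\in Q}\left\{t\|x-y\|-h(x)-h(y)+2h\left(\tfrac{x+y}2\right)\right\}.$$

### 2.3 Examples

#### 2.3.1 Bounded variance in a general setup

For $\beta>0$, the function $U(g)=\max_Q\{-\langle g,x\rangle-\beta d(x)\}$ vanishes at $0$ and has a $1/\beta$-Lipschitz gradient. Thus $\mathbb E\,U(\xi_1+\dots+\xi_m)\le m\sigma^2/(2\beta)$ for a $\mathcal V_\sigma$-sequence. Adding $\beta R^2$ and optimizing in $\beta$, we get

$$\mathbb E\max_{x\in Q}\langle-\bar\xi_m,x\rangle\le\frac{\sqrt2\,\sigma R}{\sqrt m},\qquad\Omega_m\le\frac{8\sqrt2\,\sigma R}{\sqrt m}.\tag{2.3}$$

#### 2.3.2 A norm as regularizer

Let $Q$ be the Euclidean unit ball, $h=\lambda\|\cdot\|_2$ with $\lambda>0$, and $\mathcal P\subset\mathcal C_I$. Then $F(g)=(\|g\|_2-\lambda)_+$. If $\|g\|_2\ge\lambda/2$, concavity of the square root gives

$$F(g+\zeta)-F(g)\le|\langle\zeta,g/\|g\|_2\rangle|+\|\zeta\|_2^2/\lambda.$$

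Otherwise, $F(g+\zeta)\le(\|\zeta\|_2-\lambda/2)_+\le\|\zeta\|_2^2/\lambda$. Hence

$$\Omega_m\le\frac8{\sqrt m}+\frac{64n}{\lambda m}.$$

Theorem 1 will give the noise term $O(1/\sqrt k+n/(\lambda k))$, although $h$ is not even strictly convex. On the other hand, for standard Gaussian noise, (2.3) shows that *every* setup has $\sigma R\ge w_I(Q)/\sqrt2$, which is of order $\sqrt n$.

#### 2.3.3 Sets of small Gaussian width

Let $\mathcal P=\mathcal C_I$ and assume that $Q$ contains $\pm e_1,\dots,\pm e_n$. In any setup we have $\|e_i\|\le\sqrt2R$, and so $\|e_i\|_*\ge1/(\sqrt2R)$. The uniform law on the points $\pm\sqrt n\,e_i$ then forces $\sigma R\ge\sqrt{n/2}$.

Theorem 4 replaces this number by $w_I(Q)$ for large $k$. The width is at most $\sqrt{2\ln M}$ for the convex hull of $M$ Euclidean unit vectors, and at most $2n^{1/4}$ for the nuclear-norm ball of square matrices with $n$ entries.

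## 3 The machinery of curved regularizers

In [7], the noise is damped by increasing the weight of the prox-function. This amounts to adding to $h$ a multiple of $d$ of order $\sigma/(R\sqrt k)$. We will instead derive the added curvature from $\mathcal P$ and $h$.

For a convex Lipschitz function $U$ on $E^*$, let

$$T_\eta U(g)=\sup_{P\in\mathcal P}\mathbb E_{\xi\sim P}\,U(g+\eta\xi).$$

This operator preserves convexity and the Lipschitz constant. It is monotone and sublinear, and $T_\eta U\ge U$ by Jensen's inequality. We define

$$F_m=\frac1m\sum_{l=0}^{m-1}T_{4/m}^{\,l}F,\qquad h_m(x)=\sup_g\{-\langle g,x\rangle-F_m(g)\}.$$

By conjugacy, $F_m(g)=\sup_x\{-\langle g,x\rangle-h_m(x)\}$. When $\mathcal P=\mathcal G_\Sigma$, the function $F_m$ is an average of Gaussian convolutions of $F$.

**Lemma 1** For all $m\ge1$:

1. $h-\Omega_m\le h_m\le h$. In particular, the domain of $h_m$ is $Q$.
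2. If the law of $\xi$ is in $\mathcal P$ and $0\le\theta\le4/m$, then $\mathbb EF_m(g+\theta\xi)-F_m(g)\le\frac\theta8\,\omega_m(g)$.
3. If $z$ minimizes $\langle q,\cdot\rangle+h_m$, then $h(z)-h_m(z)\le\omega_m(q)$.

*Proof.* Let $\eta=4/m$. The functions $T^l_{2\eta}F$ are Lipschitz. A law attaining each supremum up to $\epsilon$ can therefore be chosen constant on the cells of a countable partition of $E^*$. Drawing successively from these laws produces a $\mathcal P$-sequence. Letting $\epsilon\to0$, we obtain

$$T_{2\eta}^lF\le T_{2\eta}^mF\le F+\omega_m,\qquad 0\le l\le m.$$

Starting from the convexity of $F$, induction on $l$ gives $T_\eta^lF(\frac{g+g'}2)\le\frac12T_{2\eta}^lF(g)+\frac12F(g')$. Therefore

$$T_\eta^lF\left(\tfrac{g+g'}2\right)\le\tfrac12\left[F(g)+F(g')+\omega_m(g)\right],\qquad0\le l\le m.\tag{3.1}$$

1. Taking $g'=g$ gives $F\le F_m\le F+\Omega_m$, and we pass to conjugates.

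2. By sublinearity and (3.1),
$$T_\eta F_m-F_m\le\frac1m(T_\eta^mF-F)\le\frac{\omega_m}{2m}.$$
The function $\theta\mapsto\mathbb EF_m(g+\theta\xi)-F_m(g)$ is convex and vanishes at $0$. On $[0,\eta]$ it is thus at most $\frac\theta\eta\cdot\frac{\omega_m(g)}{2m}$.

3. For any $g$, (3.1) gives
$$-\langle q+g,z\rangle-2h_m(z)\le2F_m\left(\tfrac{q+g}2\right)\le F(q)+F(g)+\omega_m(q).$$
Moreover, $F(q)\le F_m(q)=-\langle q,z\rangle-h_m(z)$. Hence $-\langle g,z\rangle-F(g)\le h_m(z)+\omega_m(q)$. The supremum of the left side over $g$ is $h(z)$. □

## 4 Stochastic Curved Gradient Method

### 4.1 Scheme

Fix $p\in[1,2]$ and set

$$A_t=\frac{t(t+1)}2,\qquad\tau_t=\left(\frac2{t+1}\right)^{p-1},\qquad\beta_t=Lt\tau_t.$$

The sequence $\beta_t$ is nondecreasing, and $t/A_t\le\tau_t\le1$. Let $m(t)$ be the largest power of two not exceeding $t$.

**Stochastic Curved Gradient Method (SCGM)**

- **Initialization.** Set $y_0=x_0$.
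- **Iteration** $t\ge1$.
  1. Compute $v_t=\arg\min_Q\{\beta_td(x)+\sum_{i<t}i\langle G_i,x\rangle+A_{t-1}h_{m(t)}(x)\}$.
  2. Set $x_t=\tau_tv_t+(1-\tau_t)y_{t-1}$, and call the oracle at $x_t$ to obtain $G_t$.
  3. Compute $z_t=\arg\min_Q\{\beta_td(x)+\sum_{i\le t}i\langle G_i,x\rangle+A_th_{m(t)}(x)\}$.
- **Approximate solution.** Set $y_t=(A_{t-1}y_{t-1}+tz_t)/A_t$.

The scheme does not use the total number of iterations.

### 4.2 General convergence rate

We use the notation

$$g_t=g_{\delta,L}(x_t),\quad\xi_t=G_t-g_t,\quad\ell_t(x)=f_{\delta,L}(x_t)+\langle g_t,x-x_t\rangle,\quad\Delta_t=h-h_{m(t)}.$$

Let $c_t=A_{t-1}$ if $t$ is a power of two, and $c_t=0$ otherwise. The first lemma holds for any realization of the noise.

**Lemma 2** For all $k\ge1$,

$$\begin{aligned}A_k(\phi(y_k)-\phi^*)\le{}&\beta_kR^2+\frac{A_k\delta}{\tau_k}-\sum_{t=1}^kt\,[f(x^*)-\ell_t(x^*)]\\&+\sum_{t=1}^k\big[t\langle\xi_t,x^*-z_t\rangle+t\Delta_t(z_t)+c_t\Delta_t(v_t)\big].\end{aligned}$$

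*Proof.* Let $B_t=t/\tau_t\in[t,A_t]$ and $\hat y_t=\tau_tz_t+(1-\tau_t)y_{t-1}$. Then

$$A_ty_t=B_t\hat y_t+(A_t-B_t)y_{t-1},\qquad\hat y_t-x_t=\tau_t(z_t-v_t).$$

We use convexity, the upper bound of (2.1) at $\hat y_t$, and its lower bound at $y_{t-1}$. This gives

$$A_t\phi(y_t)\le A_{t-1}\phi(y_{t-1})+t[\ell_t(z_t)+h(z_t)]+\frac{\beta_t}2\|z_t-v_t\|^2+B_t\delta.\tag{4.1}$$

Consider the estimate functions $\Psi_0=0$ and

$$\Psi_t(x)=\beta_td(x)+\sum_{i\le t}i\,[\ell_i(x)+\langle\xi_i,x\rangle]+A_th_{m(t)}(x).$$

Their minimal value $\Psi_t^*$ on $Q$ is attained at $z_t$. The function $\Psi_t^-=\Psi_t-t[\ell_t+\langle\xi_t,\cdot\rangle+h_{m(t)}]$ is $\beta_t$-strongly convex and minimal at $v_t$.

We have $\beta_td\ge\beta_{t-1}d$ and $h_{m(t-1)}\le h$, and $m(t)$ changes only at powers of two. Hence $\Psi_t^-(v_t)\ge\Psi_{t-1}^*-c_t\Delta_t(v_t)$, and

$$\Psi_t^*\ge\Psi_{t-1}^*-c_t\Delta_t(v_t)+\frac{\beta_t}2\|z_t-v_t\|^2+t[\ell_t(z_t)+\langle\xi_t,z_t\rangle+h_{m(t)}(z_t)].\tag{4.2}$$

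Subtracting (4.2) from (4.1) and summing over $t$, we get

$$A_k\phi(y_k)\le\Psi_k^*+\sum_{t=1}^k\big[B_t\delta-t\langle\xi_t,z_t\rangle+t\Delta_t(z_t)+c_t\Delta_t(v_t)\big].$$

We conclude with $\Psi_k^*\le\Psi_k(x^*)$, $h_{m(k)}\le h$ and $\sum_tB_t\le A_k/\tau_k$. □

The term $\langle\xi_t,x^*-z_t\rangle$ is not centered, because $z_t$ depends on $\xi_t$. To control it, let $u_t$ be the point that Step 3 would produce with $g_t$ in place of $G_t$, and let

$$q_t=\frac1{A_t}\Big[\beta_t\nabla d(u_t)+\sum_{i<t}iG_i+tg_t\Big].$$

Both $u_t$ and $q_t$ are determined before the $t$-th call.

**Lemma 3** We have $\mathbb E\langle\xi_t,x^*-z_t\rangle\le\frac14\mathbb E\,\omega_{m(t)}(q_t)$.

*Proof.* We drop the index $t$ and write $\alpha=t/A_t$. By its optimality condition, $u$ minimizes $\langle q,\cdot\rangle+h_m$, so $\langle q,u\rangle+h_m(u)=-F_m(q)$. The inequality $\Psi_t(z)\le\Psi_t(u)$ and the convexity of $d$ then give

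$$\langle q,z\rangle+h_m(z)+F_m(q)\le\alpha\langle\xi,u-z\rangle.\tag{4.3}$$

Since $\langle q+2\alpha\xi,z\rangle+h_m(z)\ge-F_m(q+2\alpha\xi)$, it follows that

$$\langle\xi,x^*-z\rangle\le\langle\xi,x^*+u\rangle+\frac{F_m(q+2\alpha\xi)-F_m(q)}\alpha.$$

The first term on the right has zero conditional expectation. As $2\alpha=4/(t+1)\le4/m$, Lemma 1.2 bounds the conditional expectation of the second by $\omega_m(q)/4$. □

Denote by $\mathcal D_k$ the set of powers of two in $[1,k]$.

**Theorem 1** For all $k\ge1$, the SCGM satisfies

$$\mathbb E[\phi(y_k)-\phi^*]\le\left(\frac2{k+1}\right)^pLR^2+\frac5{k^2}\sum_{m\in\mathcal D_k}m^2\Omega_m+\left(\frac{k+1}2\right)^{p-1}\delta.$$

If $\Omega_m\le\frac km\psi$ for all $m\le k$, the middle term is at most $10\psi$.

*Proof.* In Lemma 2, we drop the terms $f(x^*)-\ell_t(x^*)\ge0$ and apply Lemmas 1.1 and 3. The iterations with $m(t)=m$ contribute $\Omega_m$ with total weight at most

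$$\frac54\sum_{t=m}^{2m-1}t+A_{m-1}\le\frac52m^2.\tag{4.4}$$

We then divide by $A_k\ge k^2/2$. The last claim follows from $\sum_{m\in\mathcal D_k}m\le2k$. □

**Remark 4** Section 6 needs two extensions of Theorem 1.

- The norm on $E$ can be a seminorm. The minimizers exist by compactness, and any measurable selection can be used. Moments of the noise are then measured in an auxiliary norm.
- The answer can be $G_t=g_t+\xi_t+e_t$, where $\xi_t$ is a $\mathcal P$-sequence for the filtration of the process and $e_t$ is an arbitrary error. Assume $\mathbb E\operatorname{osc}(e_t)\le\varepsilon$, where $\operatorname{osc}(e)=\max_{x,y\in Q}\langle e,x-y\rangle$. Then the bound increases by at most $2\varepsilon$. Indeed, Lemma 2 holds with $\xi_t+e_t$ in place of $\xi_t$, and the right side of (4.3) gains $\alpha\langle e,u-z\rangle$. The bound on $\langle\xi+e,x^*-z\rangle$ thus gains $\langle e,u-z\rangle+\langle e,x^*-z\rangle\le2\operatorname{osc}(e)$.

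### 4.3 Choice of the noise family

**Theorem 2** For all $k\ge1$, the SCGM satisfies

$$\mathbb E[\phi(y_k)-\phi^*]\le\left(\frac2{k+1}\right)^pLR^2+10\psi_k+\left(\frac{k+1}2\right)^{p-1}\delta,$$

where:

1. $\psi_k=8\sqrt2\,\sigma R/\sqrt k$ if $\mathcal P\subset\mathcal V_\sigma$;
2. $\psi_k=130\,\varrho(\sigma/\sqrt k)$ if $\mathcal P\subset\mathcal V_\sigma$ and the norm is Euclidean;
3. $\psi_k=65\,\gamma_\Sigma(1/\sqrt k)$ if $\mathcal P\subset\mathcal G_\Sigma$.

*Proof.* We check that $\Omega_m\le\frac km\psi_k$ for $m\le k$.

1. This follows from (2.3).

2. We may assume $\sigma>0$. For an integer $N\ge1$, a second difference of $F$ with step $Nv$ is a sum of $N^2$ second differences with step $v$. Hence $\varrho(Nt)\le N^2\varrho(t)$.

   Let $\zeta=8\bar\xi_m$ and $t=\sigma/\sqrt k$, so that $\mathbb E\|\zeta\|_*^2\le64\sigma^2/m$. Since $\mathbb EF(g-\zeta)\ge F(g)$,
$$\mathbb EF(g+\zeta)-F(g)\le\mathbb E\varrho(\|\zeta\|_*)\le\mathbb E\left(1+\frac{\|\zeta\|_*}t\right)^2\varrho(t)\le\left(2+\frac{128k}m\right)\varrho(t).$$

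3. Replace $\xi_m,\dots,\xi_1$, in this order, by independent copies of $Z$. Each replacement can only increase the expectation, so $\Omega_m\le\gamma_\Sigma(8/\sqrt m)$.

   The function $\gamma_\Sigma$ is nondecreasing. Adding two independent Gaussian vectors one after the other shows that $\gamma_\Sigma(\sqrt{s^2+t^2})\le\gamma_\Sigma(s)+\gamma_\Sigma(t)$. Therefore $\Omega_m\le\lceil64k/m\rceil\gamma_\Sigma(1/\sqrt k)$. □

Item 1 recovers (1.1). We now show that items 2 and 3 give the right noise term for each $(Q,h)$.

## 5 Optimality of the noise term

A linear function $f(x)=\langle c,x\rangle$ satisfies (2.1), with its exact value and gradient, for all $L$ and $\delta$.

**Theorem 3** Fix $Q$, $h$ and $k\ge1$. Consider any method, possibly randomized, that returns $y\in Q$ after $k$ calls.

1. For every $\Sigma\succeq0$, the supremum of $\mathbb E[\phi(y)-\phi^*]$ over linear $f$ with noise $N(0,\Sigma)$ is at least $\gamma_\Sigma(1/\sqrt k)/4$.
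2. The supremum over linear $f$ with noise in $\mathcal V_\sigma$ is at least $\varrho(\sigma/\sqrt k)/26$.

*Proof.* 1. Fix $g$, let $t=1/\sqrt k$, and draw $c\sim N(g,t^2\Sigma)$. The answers are $c+Z_1,\dots,c+Z_k$, whatever the search points. The posterior mean of $c$ is

$$\hat c=g+\tfrac12(c+\bar Z_k-g)\sim N(g,t^2\Sigma/2).$$

Since $\phi^*=-F(c)$,

$$\mathbb E[\phi(y)-\phi^*]=\mathbb E[\langle\hat c,y\rangle+h(y)]+\mathbb EF(c)\ge\mathbb EF(c)-\mathbb EF(\hat c).$$

The function $\chi(s)=\mathbb EF(g+sZ)-F(g)$ is convex with $\chi(0)=0$. The right side is therefore

$$\chi(t)-\chi(t/\sqrt2)\ge(1-1/\sqrt2)\chi(t)\ge\chi(t)/4.$$

We finish by taking the supremum over $g$.

2. Let $\|v\|_*\le\sigma/\sqrt k$ and $Z=\sqrt k\,\nu v$, with $\nu$ standard normal. The law of $Z$ is in $\mathcal V_\sigma$. By symmetry and convexity,

$$\mathbb EF(g+\nu v)-F(g)\ge\tfrac12\operatorname{Prob}(|\nu|\ge1)\,[F(g+v)+F(g-v)-2F(g)].$$

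We apply item 1 and use $\operatorname{Prob}(|\nu|\ge1)/8>1/26$. □

The stochastic values $\langle c+Z_i,x_i\rangle$ carry no further information, so the theorem also covers methods that use them.

## 6 Stochastic Chained Gradient Method

We now assume only that the noise laws are in $\mathcal C_\Sigma$, with $\Sigma\succ0$ known. The sample mean of heavy-tailed noise need not have Gaussian accuracy, so (2.2) is not sufficient here. We will rewrite the problem in a larger space, where each coordinate of the gradient can be truncated at its own level.

### 6.1 Scheme

Let $w=w_\Sigma(Q)$ and $|x|=\langle\Sigma x,x\rangle^{1/2}$, with dual norm $|\cdot|_*$. Then $\mathbb E|\xi|_*^2\le n$. The letter $C$ denotes absolute constants, and $C_r$ denotes constants depending only on a fixed integer $r\ge1$.

Talagrand's majorizing measure theorem [24, Chapter 2] provides sets $S_j\subset Q$, with $S_0=\{s_0\}$ and at most $2^{2^j}$ points in $S_j$, such that

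$$\sup_{x\in Q}\sum_{j\ge0}2^{j/2}|x-\pi_j(x)|\le Cw.$$

Here $\pi_j(x)$ is a point of $S_j$ nearest to $x$ for $|\cdot|$.

Let $J=\lceil\log_2n\rceil$, $a_j(x)=\pi_j(x)-\pi_{j-1}(x)$ and $b(x)=x-\pi_J(x)$. For some $\Gamma\le Cw$ and all $x\in Q$,

$$x=s_0+\sum_{j=1}^Ja_j(x)+b(x),\qquad\sum_{j=1}^J2^{j/2}|a_j(x)|\le\Gamma,\qquad|b(x)|\le\frac\Gamma{\sqrt n}.\tag{6.1}$$

A *link* is a pair $(j,a)$ with $1\le j\le J$ and $a=a_j(x)\ne0$ for some $x$. There are at most $4^{2^j}$ links of level $j$.

We represent $x$ by the pair formed by the indicator vector of its links and by $b(x)$. Let $\tilde Q$ be the closed convex hull of these pairs. It is compact, and the affine map

$$\Pi(\mu,b)=s_0+\sum_{(j,a)}\mu_{j,a}\,a+b$$

sends it onto $Q$.

Composing $f$, $h$ and $d$ with $\Pi$ gives an equivalent problem on $\tilde Q$. It has the same $L$, $R$ and $\delta$ for the seminorm induced by the linear part of $\Pi$. A gradient $g$ becomes $\tilde g=((\langle g,a\rangle)_{j,a},\,g)$.

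For a run of $N$ iterations, set $\lambda_j=\sqrt{N/2^j}$. Let $\tilde{\mathcal P}$ be the family of centered laws of vectors $((\tilde\xi_{j,a})_{j,a},\,\xi)$ such that

$$|\tilde\xi_{j,a}|\le3\lambda_j|a|,\qquad\mathbb E\tilde\xi_{j,a}^{\,2}\le|a|^2,\qquad\mathbb E|\xi|_*^2\le n.$$

**Stochastic Chained Gradient Method (SChGM)**

For $N=1,2,4,\dots$, run $N$ iterations of the SCGM on $\tilde Q$ with the family $\tilde{\mathcal P}$. Answer each request at a point $\tilde x$ as follows.

1. Make $2r+1$ calls at $\Pi\tilde x$. Select an answer $\hat g$ that is the center of a smallest $|\cdot|_*$-ball containing at least $r+1$ of these answers.
2. Make one more call at the same point, with answer $G$.
3. Return $\tilde G=((\tilde G_{j,a})_{j,a},\,G)$, where $\tilde G_{j,a}$ is the projection of $\langle G,a\rangle$ onto the interval with center $\langle\hat g,a\rangle$ and half-length $\lambda_j|a|$.

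The approximate solution is the image under $\Pi$ of the output of the last completed run. The selection in Step 1 is the robust rule of Nemirovski and Yudin [21].

### 6.2 Convergence rate

**Lemma 4** Conditionally on the past, $\tilde G=\tilde g+\tilde\xi+e$, where the law of $\tilde\xi$ is in $\tilde{\mathcal P}$ and the oscillation of $e$ on $\tilde Q$ satisfies

$$\mathbb E\operatorname{osc}(e)\le\frac{C_r\Gamma}{\sqrt N}\left(1+\frac{n^{2r+1}}{N^r}\right).$$

*Proof.* Let $g=g_{\delta,L}(\Pi\tilde x)$, $\xi=G-g$ and $Y=|\hat g-g|_*$. Suppose that $r+1$ of the first $2r+1$ answers are within $s$ of $g$. Then the selected ball has radius at most $2s$ and contains one of them, so $Y\le3s$. By Chebyshev's inequality and independence,

$$\operatorname{Prob}(Y>3s)\le\binom{2r+1}{r+1}\left(\frac n{s^2}\right)^{r+1}.$$

Integrating this tail gives

$$\mathbb E[Y\mathbf 1_{\{Y>s\}}]\le C_r\,n^{r+1}s^{-2r-1}.\tag{6.2}$$

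Fix a link $(j,a)$ and define

$$X=(\tilde G_{j,a}-\langle g,a\rangle)\mathbf 1_{\{Y\le\lambda_j/2\}},\qquad\tilde\xi_{j,a}=X-\mathbb EX.$$

When $Y\le\lambda_j/2$, the number $X$ is the projection of $\langle\xi,a\rangle$ onto an interval that is independent of $\xi$. This interval contains $[-\frac12\lambda_j|a|,\frac12\lambda_j|a|]$ and is contained in $[-\frac32\lambda_j|a|,\frac32\lambda_j|a|]$. Therefore $|X|\le\min\{|\langle\xi,a\rangle|,\frac32\lambda_j|a|\}$, and

$$|\mathbb EX|\le\mathbb E\left(|\langle\xi,a\rangle|-\tfrac12\lambda_j|a|\right)_+\le\frac{|a|}{2\lambda_j}.$$

Taking $\xi$ as the last component of $\tilde\xi$, we obtain a law in $\tilde{\mathcal P}$, and the last component of $e$ is zero.

When $Y>\lambda_j/2$, we have $|\tilde G_{j,a}-\langle g,a\rangle|\le(Y+\lambda_j)|a|\le3Y|a|$. In all cases, then,

$$|e_{j,a}|\le2^{j/2}|a|\,W,\qquad W=\frac1{2\sqrt N}+3\sum_{i=1}^J2^{-i/2}\,Y\mathbf 1_{\{Y>\lambda_i/2\}}.$$

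By (6.1), $\operatorname{osc}(e)\le2\Gamma W$. By (6.2), the $i$-th term of the sum has expectation at most $C_rn^{r+1}2^{ir}N^{-r-1/2}$. The result follows since $2^J\le2n$. □

**Lemma 5** The modulus of the problem on $\tilde Q$, for the family $\tilde{\mathcal P}$, satisfies $\Omega_m\le C\Gamma\sqrt N/m$ for all $m\le N$.

*Proof.* Let $((M_{j,a})_{j,a},M)$ be the sum of a $\tilde{\mathcal P}$-sequence of length $m$, and let

$$K=\max_{(j,a)}\frac{|M_{j,a}|}{2^{j/2}|a|\sqrt N}.$$

Freedman's inequality [12] bounds $\operatorname{Prob}(|S|>s)$ by $2\exp(-s^2/(2V+2Bs/3))$ for a martingale $S$ with increments bounded by $B$ and total conditional variance at most $V$. We apply it with $V=N|a|^2$ and $B=3\lambda_j|a|$. For $u\ge12$, a union bound over the links gives

$$\operatorname{Prob}(K>u)\le\sum_{j\ge1}2\cdot4^{2^j}\exp\left(-\frac{u^22^j}{2+2u}\right)\le\sum_{j\ge1}2e^{-u2^j/8}.$$

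Hence $\mathbb EK\le C$. We also have $\mathbb E|M|_*\le\sqrt{mn}$. By (2.2) and (6.1),

$$\Omega_m\le\frac8m\left(C\Gamma\sqrt N+\Gamma\sqrt m\right).\qquad□$$

**Theorem 4** Assume that the noise laws are in $\mathcal C_\Sigma$. After $k\ge2r+2$ oracle calls, the approximate solution $y$ of the SChGM satisfies

$$\mathbb E[\phi(y)-\phi^*]\le C_r\left[\frac{LR^2}{k^p}+\frac{w_\Sigma(Q)}{\sqrt k}\left(1+\frac{n^{2r+1}}{k^r}\right)+k^{p-1}\delta\right].$$

*Proof.* The last completed run has $k/(8r+8)\le N\le k$. We apply Theorem 1 to this run, together with Remark 4. Lemma 5 allows $\psi=C\Gamma/\sqrt N$, and Lemma 4 bounds the additional error. □

For $k\ge n^{2+1/r}$, the noise term is at most $2C_rw_\Sigma(Q)/\sqrt k$. When $h=0$, this matches Theorem 3.1 for every $Q$, since $N(0,\Sigma)\in\mathcal C_\Sigma$. We do not claim that this threshold on $k$ is the smallest possible.

## 7 Local convergence rate

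The modulus $\Omega_m$ is a supremum over all linear objectives. We now show that only those near $g^*=\nabla f(x^*)$ matter, although the SCGM does not know $g^*$.

**Assumption H.** The norm is Euclidean and $d(x)=\frac12\|x-x_0\|^2$. The function $f$ is convex with an $L$-Lipschitz gradient on all of $E$, the oracle is unbiased ($\delta=0$ and $g_{0,L}=\nabla f$), and $\mathcal P\subset\mathcal V_\sigma$.

Define

$$\Omega_m^*=\sup_g\left\{\omega_m(g)-\frac{\|g-g^*\|^2}{8000L}\right\}.$$

**Theorem 5** Under Assumption H, the SCGM with $p=2$ satisfies, for all $k\ge1$,

$$\mathbb E[\phi(y_k)-\phi^*]\le\frac{6LR^2}{k^2}+\frac{2\sigma^2}{Lk}+\frac5{k^2}\sum_{m\in\mathcal D_k}m^2\Omega_m^*.$$

*Proof.* Let $D_i=g_i-g^*$. Smoothness on $E$ gives $f(x^*)-\ell_i(x^*)\ge\|D_i\|^2/(2L)$, and we now keep these terms in Lemma 2.

Write $m=m(t)$. Lemma 3, and Lemma 1.3 applied to the optimality conditions of $z_t$ and $v_t$, bound the expectation of each remaining error term by a multiple of $\mathbb E\,\omega_m(q)$. In each case,

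$$q-g^*=\frac1{A_s}\Big[\sum_{i\le s}iD_i+\sum_{i\le s'}i\xi_i+\beta_t(x-x_0)\Big],$$

with $x\in\{u_t,z_t,v_t\}$, $s\in\{t-1,t\}$, $s\ge1$ and $s'\le s$. Since $A_s\ge m^2/8$, $s\le2m$ and $\beta_t\le2L$,

$$\mathbb E\|q-g^*\|^2\le\frac{192}{m^4}\Big[2m\sum_{i\le\min(k,2m)}i^2\,\mathbb E\|D_i\|^2+8m^3\sigma^2+8L^2R^2\Big].$$

We multiply by the weight $\frac52m^2$ from (4.4) and sum over $m\in\mathcal D_k$. The sum of $1/m$ over the powers of two $m\ge i/2$ is at most $4/i$. The total is thus at most

$$3840\sum_{i\le k}i\,\mathbb E\|D_i\|^2+7680\,k\sigma^2+5120\,L^2R^2.$$

Now use $\omega_m(q)\le\Omega_m^*+\|q-g^*\|^2/(8000L)$. The terms in $\|D_i\|^2$ are absorbed by those kept in Lemma 2, and we are left with

$$A_k\,\mathbb E[\phi(y_k)-\phi^*]\le3LR^2+\frac{k\sigma^2}L+\frac52\sum_{m\in\mathcal D_k}m^2\Omega_m^*.\qquad□$$

Let $X^\circ$ be the set of minimizers of the linearized objective $\langle g^*,x\rangle+h(x)$ on $Q$. It contains $x^*$.

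**Corollary 1** Under Assumption H and with $p=2$,

$$\limsup_{k\to\infty}\sqrt k\,\mathbb E[\phi(y_k)-\phi^*]\le C\sigma\operatorname{diam}X^\circ.$$

If moreover $\mathcal P\subset\mathcal G_\Sigma$, the right side can be replaced by $Cw_\Sigma(X^\circ)$.

*Proof.* Fix $\epsilon>0$. By compactness and lower semicontinuity, there is $\kappa>0$ such that the minimizers of $\langle g',\cdot\rangle+h$ lie within $\epsilon$ of $X^\circ$ whenever $\|g'-g^*\|\le2\kappa$. By (2.3), for large $m$ the supremum defining $\Omega_m^*$ can be restricted to $\|g-g^*\|\le\kappa$.

For such a $g$, let $\zeta=8\bar\xi_m$ and let $x'$ minimize $\langle g+\zeta,\cdot\rangle+h$. Distinguishing the cases $\|\zeta\|\le\kappa$ and $\|\zeta\|>\kappa$, and using $\operatorname{diam}Q\le3R$, we get

$$F(g+\zeta)-F(g)+\langle\zeta,x^*\rangle\le\langle\zeta,x^*-x'\rangle\le\max_{x\in X^\circ}\langle\zeta,x^*-x\rangle+\epsilon\|\zeta\|+\frac{3R}\kappa\|\zeta\|^2.$$

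Take expectations, then let $m\to\infty$ and $\epsilon\to0$. This shows that $\limsup\sqrt m\,\Omega_m^*$ is at most $8\sigma\operatorname{diam}X^\circ$. Under Gaussian domination, it is also at most $8w_\Sigma(X^\circ)$. Theorem 5 completes the proof. □

For a polytope and $h=0$, the set $X^\circ$ is the face exposed by $-g^*$. This face, and not the whole polytope, determines the leading term of the bound.
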